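# A Lower Bound for Grounding Temporal Logic Programs with Order-Free Stratified Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguado et al. ground a safe splittable temporal logic program by running a non-temporal positive program that overestimates its derivable facts. This note asks how much a better auxiliary program could gain. We allow any fixed function-free *stratified* program whose only built-ins are equality and inequality. We exhibit one positive temporal rule, with three variables and one static predicate, that defeats every such estimate. For all large $n$, there is a database with $n$ constants on which the estimate keeps $(1-o(1))n^3$ of the $n^3$ instances of the rule, although a number independent of $n$ would suffice. The proof uses no complexity assumption. In particular, positive temporal Datalog is not contained in stratified Datalog on unordered databases. If a built-in order or well-founded negation is allowed, an exact estimate for our rule exists if and only if P = PSPACE.

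## 1 Introduction

Answer set programs are written with variables and solved after grounding, so the size of the ground program often decides whether solving is feasible. Aguado et al. (2017) brought this workflow to Temporal Equilibrium Logic. They proved that safe *splittable* temporal programs are domain independent, and they proposed a grounding method for them. Time is collapsed to three situations, and the resulting positive program is evaluated by an ordinary grounder. A temporal rule is then instantiated only where its positive body holds in the result. Recent temporal systems also rely on standard grounders (Hahn et al. 2026).

The collapse loses information, and the stated aim of Aguado et al. is to lose as little as possible. There seems to be room for improvement: the auxiliary program could use predicates of higher arity, and a grounder also evaluates stratified negation completely.

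Three lines of earlier work bear on this question. First, reasoning with positive temporal rules is PSPACE-complete in data complexity (Chomicki and Imieliński 1988; see also Artale et al. 2025). This excludes an exact auxiliary program, but only if P ≠ PSPACE.

Second, Afrati et al. (1995) obtained unconditional lower bounds for Datalog from pumping arguments and from the monotone circuit method of Razborov (1985). Dawar and Kreutzer (2008), Cuenca Grau et al. (2013) and Rudolph and Thomazo (2016) continued this line. These arguments do not cover negation of derived predicates.

Third, Dahlhaus (1987) and Kolaitis (1991) proved unconditional lower bounds for stratified programs using game trees (see also Grädel and McColm 1996). They exploit the fact that a stratified program has bounded quantifier alternation. That fact alone does not help here, because derivability under positive temporal rules is an infinite disjunction of existential positive formulas with boundedly many variables. It has no alternation at all.

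We prove an unconditional lower bound for all function-free stratified programs with no built-ins other than $=$ and $\ne$. On one fixed temporal rule, each sound program of this kind sometimes keeps almost the whole instantiation when boundedly many instances are relevant. The advance over the complexity argument is that no hypothesis is needed. We also show that extending the bound to a built-in order, or to well-founded negation, would separate P from PSPACE.

The proof borrows Razborov's sunflower approximations and the recursive shape of Kolaitis's trees. The ingredient that we believe to be new is Proposition 1, which lets the two work together. It hides a clique among clique-free graphs of many different densities, even from a program that can compare all these graphs with one another.

## 2 A motivating example

**Example 1.** In a network of devices, $P(x)$ means that $x$ is on. The fact $R(x,y,z)$ means that $z$ is on next whenever $x$ and $y$ are on together. Let $\Pi$ be the program

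$$\Box\,\big(P(x)\wedge P(y)\wedge R(x,y,z)\rightarrow \bigcirc P(z)\big) \tag{1}$$

$$\Box\,\big(R(x,y,z)\rightarrow \bigcirc R(x,y,z)\big) \tag{2}$$

Rule (2) only makes $R$ static. The program is safe, splittable, positive and normal. ⊠

After identifying the copies of $R$, the method of Aguado et al. produces:

```
p1(Z) :- p(X),  p(Y),  r(X,Y,Z).
p2(Z) :- p1(X), p1(Y), r(X,Y,Z).
p2(Z) :- p2(X), p2(Y), r(X,Y,Z).
```

Take the facts $P(a)$, $R(a,a,b)$, $R(b,b,a)$ and $R(a,b,g)$. Then $a$ is on at even times, $b$ at odd times, and $g$ never. The collapsed program still derives `p2(g)`, so everything that $g$ could trigger is grounded.

This case can be repaired by tracking pairs, as in the planning heuristics of Haslum and Geffner (2000):

```
both(X,Y) :- p(X), p(Y).
both(Z,W) :- r(X,Y,Z), r(U,V,W), both(X,Y), both(U,V),
             both(X,U), both(X,V), both(Y,U), both(Y,V).
der(X)    :- both(X,X).
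```

The new program is sound and does not derive `der(g)`. One could go on to triples. With negation one could do much more, such as recognising a successor chain in the data and running any polynomial-time analysis along it. Our lower bound covers all these refinements.

## 3 Stratified estimators

A *database* $E$ is a set of ground atoms over $P$ and $R$, asserted at time 0. We use Herbrand interpretations. The unique temporal stable model of $\Pi\cup E$ is its least model (Aguado et al. 2017, Proposition 3). In that model, the extent of $P$ at time $t$ is given by

$$P_0=\{c\mid P(c)\in E\},\qquad P_{t+1}=\{z\mid R(x,y,z)\in E \text{ for some } x,y\in P_t\}.$$

A constant is *live* in $E$ if it belongs to some $P_t$. An instance $(x,y,z)$ of (1) is *relevant* if $R(x,y,z)\in E$ and $x,y\in P_t$ for some $t$. Deleting all other instances does not change the temporal stable model.

A *stratified program* $\Gamma$ is a finite, safe, function-free normal program divided into strata $\Gamma_1,\dots,\Gamma_d$. Each stratum defines its own predicates and uses them only positively. It may use $P$, $R$, equality and the predicates of earlier strata, with or without negation. There are no other built-ins.

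Put $\Gamma^0(E)=E$. Let $\Gamma^j(E)$ be the least extension of $\Gamma^{j-1}(E)$ closed under $\Gamma_j$, and let $\Gamma(E)=\Gamma^d(E)$.

**Definition 1.** An *estimator* is a stratified program $\Gamma$ with a unary predicate $Der$ such that $Der(c)\in\Gamma(E)$ whenever $E$ is finite and $c$ is live in $E$. It is *exact* if the converse also holds. It *keeps* the instance $(x,y,z)$ of (1) if $R(x,y,z)\in E$ and $Der(x),Der(y)\in\Gamma(E)$.

Both programs of Section 2 give estimators. In the first, take $Der$ to be the union of `p`, `p1` and `p2`.

**Theorem 1.** For every stratified program $\Gamma$ there is $n_0$ with the following property. For each $n\ge n_0$, there are finite databases $E_0\subseteq E_1$, where $E_0$ has $n$ constants, and a set $Y$ of at least $n-n_0$ of these constants, such that:

1. $\Gamma(E_0)$ and $\Gamma(E_1)$ agree on all atoms over the constants of $E_0$;
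2. $R(x,y,z)\in E_0$ for all $x,y,z\in Y$;
3. no member of $Y$ is live in $E_0$, whereas in $E_1$ we have $Y\subseteq P_t$ for all large $t$.

An estimator must mark all of $Y$ on $E_1$, and therefore also on $E_0$. On the other hand, all three constants of a relevant instance are live. This gives the grounding bound.

**Corollary 1.** For every estimator there is $n_0$ such that, for each $n\ge n_0$, some database with $n$ constants has at most $n_0^3$ relevant instances of (1), while the estimator keeps at least $(n-n_0)^3$. In particular, no estimator is exact.

The next result explains our choice of language. It follows from classical theorems.

**Theorem 2.** The following are equivalent:

1. P = PSPACE.
2. Some stratified program, given a built-in linear order on the constants, defines the live constants of every finite database, whatever that order is.
3. Some function-free normal program without order defines the live constants of every finite database under the well-founded semantics.

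Sections 4 and 5 give the construction for Theorem 1. The proofs are in the Appendix.

## 4 Hiding a clique from a positive program

Fix $m\ge2$. For large $q$, choose distinct primes $q_1,\dots,q_m\in[q,2q]$. The *vertices* are the pairs $(i,x)$ with $1\le i\le m$ and $x\in\mathbb Z_{q_i}$. Let $V$ be the set of edges between vertices with different first components. A *graph* is a subset of $V$.

A *clique* is the set of edges spanned by one vertex for each $i$. By the Chinese remainder theorem, the cliques are spanned by the sets $\{(i,\,t\bmod q_i)\mid i\le m\}$ with $t\in\mathbb Z$.

Asymptotic notation refers to $q\to\infty$ with the other numerical parameters fixed. Thus $|V|=O(q^2)$.

**Definition 2.** A *test program of width $k$* is a finite set $\Delta$ of definite rules without constants. Predicates have arity at most $k$, and the arguments of each atom are distinct variables. A rule has at most $k$ variables, at most $k$ body atoms, and at most $k$ *tests* "$e\in x$", where $e\in V$ and $x$ is a variable.

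The program is evaluated on a finite family $\mathcal X$ of graphs. Its variables range over the members of $\mathcal X$, and different variables may take the same value. We write $N_\Delta(\mathcal X)$ for the set of nullary atoms in the least model. This set grows with $\mathcal X$.

**Proposition 1 (Hiding).** For all integers $k,\gamma\ge1$ there is $m$ such that, for all large $q$, there is a probability distribution on pairs $(\mathcal X,w)$ with the following properties. The family $\mathcal X$ is nonempty and has fewer than $q$ graphs, and $w$ is a clique. Moreover:

1. with probability $1-O(1/q)$, no member of $\mathcal X$ contains a clique;
2. for each test program $\Delta$ of width $k$ with at most $q^\gamma$ predicates,
$$\Pr\big[N_\Delta(\mathcal X\cup\{w\})=N_\Delta(\mathcal X)\big]=1-O(1/q),$$
where the implied constant does not depend on $\Delta$.

The idea is that one fresh batch of dense random graphs is at least as useful to $\Delta$ as many batches of much sparser graphs together with $w$. We can therefore arrange families like the values of a counter, with one digit for each density. A carry discards the sparser batches and adds a denser one.

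The families stay small, but the counter has far more than $q^\gamma$ values. Since $N_\Delta$ can grow only $q^\gamma$ times, the clique adds nothing at most of those values.

## 5 Hiding a live constant from all strata

Fix a stratified program $\Gamma$ with $d\ge1$ strata. Let $k\ge1$ bound its arities, as well as the number of variables and of body literals in each rule.

Our databases describe trees of finite depth in which *or-nodes* alternate with *gates*. For now, the trees may be infinitely branching.

An or-node $o$ is a single constant, and its children are gates. It contributes the fact $R(o,o,o)$, and the fact $R(u,u,o)$ for the output $u$ of each child.

A gate has *moduli* $\ell_1,\dots,\ell_h$, with $h\ge0$. Its children, called *inputs*, are or-nodes $o_{s,x}$ for $1\le s\le h$ and $x\in\mathbb Z_{\ell_s}$. It has private constants $u_0,\dots,u_h$, $c_{s,x}$ and $v_{s,x}$, and its *output* is $u_h$. It contributes the facts

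$$
\begin{gathered}
P(u_0),\qquad R(u_0,u_0,u_0),\qquad P(c_{s,-s}),\qquad R(c_{s,x},c_{s,x},c_{s,x+1}),\\
R(c_{s,x},o_{s,x},v_{s,x}),\qquad R(u_{s-1},v_{s,x},u_s).
\end{gathered}
$$

A gate is live if its output is live.

**Lemma 1.** An or-node is live iff one of its children is live, and it then belongs to $P_t$ for all large $t$. A gate is live iff there is an integer $t$ such that all the inputs $o_{s,\,t\bmod \ell_s}$ are live.

We build trees with four operations.

- $Or(T_1,\dots,T_r)$ is an or-node with countably infinitely many copies of each $T_i$ as children. We call $i$ the *kind* of these copies.
- $True$ is the gate with $h=0$. It is live.
- $And(T_0,\dots,T_k)$ is a gate with $k+1$ moduli equal to 1. It is live iff all its inputs are.
- $Clq((T_e)_{e\in V})$ is a gate with moduli $q_iq_{i'}$ for $i<i'$. Its inputs correspond to edges by the Chinese remainder theorem. It is live iff its live inputs contain a clique.

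When a whole tree with root or-node $o$ is used as a database, we add a countably infinite set $Y$ of constants. We also add the facts $R(o,o,z)$ and $R(x,y,z)$ for all $x,y,z\in Y$. We use the same name for the tree, its database and its set of constants. Constants occurring in $\Gamma$ are kept distinct from all these and are counted as members of every tree.

Deleting children of or-nodes gives a *subtree*. Its database is the restriction of the original database to the remaining constants. A subtree $S$ of $T$ is *$j$-faithful* if $\Gamma^j(S)$ consists exactly of the atoms of $\Gamma^j(T)$ whose constants lie in $S$.

We now define trees $G_0^j\subseteq G_1^j$, starting from $G_0^0=Or()$ and $G_1^0=Or(True)$. To pass from $j$ to $j+1$, choose a pair $(\mathcal X_p,w_p)$ for each *position* $p\in\{0,\dots,k\}$. For a graph $X$, let $C(X)$ be the clique gate whose input $e$ is $G_1^j$ if $e\in X$, and $G_0^j$ otherwise. Put

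$$O_p^-=Or\big(C(X):X\in\mathcal X_p\big),\qquad O_p^+=Or\big(C(X):X\in\mathcal X_p\cup\{w_p\}\big).$$

Let $A_*=And(O_0^+,\dots,O_k^+)$, and let $A_p$ be the same gate with $O_p^-$ at position $p$. Finally, put

$$G_0^{j+1}=Or(A_0,\dots,A_k),\qquad G_1^{j+1}=Or(A_0,\dots,A_k,A_*).$$

We use $k+1$ positions so that every atom of $\Gamma$ misses at least one of them.

The induction has to control these trees inside their eventual surroundings. Define a *block* and a surrounding tree by

$$Blk(T)=Or\big(And(O,\dots,O)\big)\ \text{ with }\ O=Or\big(Clq(T,\dots,T)\big),\qquad U_j=Blk^{\,d-j}(G_1^j).$$

The nodes of the $d-j$ blocks are *upper*, and the copies of $G_1^j$ below them are *slots*. A *$j$-pruning* is a subtree of $U_j$ obtained in two steps:

1. delete children of upper or-nodes, leaving infinitely many at each surviving upper or-node;
2. shrink any set of slots from $G_1^j$ to $G_0^j$.

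**Proposition 2.** The numbers $m,q$ and the pairs used at each level can be chosen so that the following holds for every $j\le d$. The root of $G_1^j$ is live, the root of $G_0^j$ is not, and every $j$-pruning is $j$-faithful in $U_j$.

For $j=d$, this says that $G_0^d$ is $d$-faithful in $G_1^d$. Theorem 1 follows by keeping finitely many copies at each or-node.

## 6 Conclusions

The grounding method of Aguado et al. can be sharpened on particular inputs. For rule (1), however, no fixed order-free stratified program can guarantee a constant-factor saving over full instantiation, even when only boundedly many instances are relevant. This remains true if P = PSPACE, in which case well-founded negation would give an exact method.

The result concerns the worst case. The number $n_0$ depends on the estimator and is very large, so the result does not conflict with the savings reported by Aguado et al. Practical grounders also offer order, arithmetic and aggregates, which we do not cover. For order, Theorem 2 identifies the obstacle. We leave open whether the lower bound extends to non-recursive counting aggregates without an order on the constants.

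## References

Abiteboul, S., Hull, R., and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Abiteboul, S. and Vianu, V. 1995. Computing with first-order logic. *J. Comput. Syst. Sci.* 50.

Afrati, F., Cosmadakis, S., and Yannakakis, M. 1995. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51.

Aguado, F., Cabalar, P., Diéguez, M., Pérez, G., and Vidal, C. 2017. Temporal logic programs with variables. *Theory and Practice of Logic Programming* 17. Preprint on arXiv, September 2016.

Artale, A., Gnatenko, A., Ryzhikov, V., and Zakharyaschev, M. 2025. On deciding the data complexity of answering linear monadic Datalog queries with LTL operators. In *ICDT*. arXiv:2501.13762.

Chomicki, J. and Imieliński, T. 1988. Temporal deductive databases and infinite objects. In *PODS*.

Cuenca Grau, B., Motik, B., Stoilos, G., and Horrocks, I. 2013. Computing Datalog rewritings beyond Horn ontologies. In *IJCAI*. arXiv:1304.1402.

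Dahlhaus, E. 1987. Skolem normal forms concerning the least fixpoint. In *Computation Theory and Logic*, LNCS 270.

Dawar, A. and Kreutzer, S. 2008. On Datalog vs. LFP. In *ICALP*.

Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Grädel, E. and McColm, G. 1996. Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. *Ann. Pure Appl. Logic* 77.

Hahn, S., Nemes, A., Romero, J., and Schaub, T. 2026. Meta-programming for linear-time temporal answer set programming. arXiv:2605.29965.

Haslum, P. and Geffner, H. 2000. Admissible heuristics for optimal planning. In *AIPS*.

Kolaitis, P. 1991. The expressive power of stratified logic programs. *Information and Computation* 90.

Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47.

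## Appendix. Proofs

**Proof of Theorem 2.** We use three published results.

- On ordered databases, stratified programs express all polynomial-time queries (Abiteboul et al. 1995, Chapter 17).
- If P = PSPACE, every query computed by a terminating relational *while* program is a fixpoint query, also without an order (Abiteboul and Vianu 1995).
- Every fixpoint query is expressible under the well-founded semantics (Van Gelder 1993).

A while program computes the live constants by maintaining $P_t$, $P_{2t}$ and $\bigcup_{i\le 2t}P_i$. It stops at the first $t\ge1$ with $P_t=P_{2t}$. Such a $t$ exists because the sequence is eventually periodic, and all its values have appeared by time $2t$. This computation uses polynomial space. Hence statement 1 implies statements 2 and 3.

Conversely, statements 2 and 3 each put liveness in P. It remains to see that liveness is PSPACE-hard.

Given a deterministic polynomial-space machine and an input, build a polynomial-size circuit that maps a configuration to its successor, with one bit signalling acceptance. Represent each bit by two complementary wires, so that only binary AND and OR gates are needed. Make the circuit layered by inserting copy gates, and identify its outputs with its inputs.

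Encode $z=x\wedge y$ by $R(x,y,z)$, and $z=x\vee y$ by $R(x,x,z)$ and $R(y,y,z)$. Assert $P$ for the true wires of the initial configuration. The sets $P_t$ then evaluate the layers cyclically, one per step. The acceptance wire is live iff the machine accepts. ⊠

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *core*. Its *petals* are its members with the core removed. Every family of more than $\ell!(r-1)^\ell$ sets of size $\ell$ contains a sunflower with $r$ members (Erdős and Rado 1960).

A random graph $X$ is *$(c,a)$-thin* if $\Pr[S\subseteq X]\le q^{-a}$ for every set $S$ of at least $c$ edges. An *$\epsilon$-batch* consists of $\lceil\sqrt q\rceil$ independent graphs, each containing every edge independently with probability $q^{-\epsilon}$.

The next lemma adapts Razborov's approximation method to test programs.

**Lemma 2.** Fix integers $k,c,a\ge1$, and put $D=k^2c+k$ and $\epsilon(c)=1/(2D^2)$. Let $\Delta$ be a test program of width $k$ with at most $s$ predicates, where $s\ge1$. Let $\mathcal Z$ be a fixed family of at most $q$ graphs, $\mathcal L$ a list of at most $q$ random $(c,a)$-thin graphs, and $\mathcal B$ an $\epsilon(c)$-batch. Then

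$$\Pr\big[N_\Delta(\mathcal Z\cup\mathcal L)\not\subseteq N_\Delta(\mathcal Z\cup\mathcal B)\big]=O(s\,q^{2k+1-a}),$$

where the implied constant depends only on $k,c,a,m$.

*Proof.* We first absorb $\mathcal Z$ into the program. Introduce a predicate for each way of filling some arguments of an old predicate with members of $\mathcal Z$. In each rule, substitute members of $\mathcal Z$ for any subset of the variables, in all possible ways, and evaluate the tests on them. This multiplies the number of predicates by at most $(q+1)^k$. It therefore suffices to prove the bound $O(s\,q^{k+1-a})$ when $\mathcal Z$ is empty.

A *pattern* for a predicate $Q$ of arity $b$ is a subset of $\{1,\dots,b\}\times V$. A tuple $(X_1,\dots,X_b)$ *matches* the pattern if $e\in X_i$ for each of its pairs $(i,e)$. A pattern is *small* if it has at most $kc$ pairs.

Starting from empty families $\mathcal F_Q$, add patterns one at a time by the following operations, until nothing new can be added.

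- (i) Take a rule with head predicate $Q$. For each body atom, take a small pattern in the family of its predicate. These patterns and the tests of the rule make at most $D$ demands of the form $e\in x$. Add to $\mathcal F_Q$ the pattern formed by the demands on head variables.
- (ii) If $\mathcal F_Q$ contains a sunflower with $r=\lceil q^{1/D}\rceil$ members, add its core to $\mathcal F_Q$.

Fix one run of this process. It does not depend on $\mathcal L$ or $\mathcal B$. All patterns have size at most $D$, so the run has at most $s(k|V|+1)^D$ steps.

The inclusion-minimal members of a final family $\mathcal F_Q$ contain no sunflower with $r$ members, since its core would be a smaller member. Their number is therefore at most

$$\sum_{\ell\le D}\ell!\,(r-1)^\ell=O(q).$$

*The thin graphs.* A pattern that is not small demands more than $c$ edges from some argument. A fixed tuple from $\mathcal L$ thus matches it with probability at most $q^{-a}$. So, except with probability $O(s\,q^{k+1-a})$, no tuple from $\mathcal L$ matches a minimal member that is not small. Assume this event.

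We claim that whenever $Q(\bar X)$ is derived on $\mathcal L$, the tuple $\bar X$ matches a small member of $\mathcal F_Q$. By induction on the derivation, the body atoms of the last rule match small members. Operation (i) then gives a member of $\mathcal F_Q$ matched by $\bar X$. Any minimal member contained in it is also matched, and hence is small. This proves the claim. In particular,

$$Q\in N_\Delta(\mathcal L)\ \Longrightarrow\ \emptyset\in\mathcal F_Q. \tag{3}$$

*The batch.* Put $\theta=q^{-\epsilon(c)}$, so that $\theta^D=q^{-1/(2D)}$. Consider two conditions.

- (a) Every set of at most $D$ edges is contained in some member of $\mathcal B$.
- (b) For each sunflower used in the run, every tuple from $\mathcal B$ of the appropriate length matches one of its petals.

For a given set of edges, (a) fails with probability at most $\exp(-\sqrt q\,\theta^D)\le\exp(-q^{1/4})$, since $D\ge2$.

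For (b), the petals are disjoint patterns, so each edge occurs in at most $k$ of them. Greedily choose at least $r/(kD)$ petals that use pairwise disjoint sets of edges. A fixed tuple from $\mathcal B$ matches these petals independently, even if it repeats a graph. It matches each with probability at least $\theta^D$. Hence it matches none with probability at most $\exp\big(-q^{1/(2D)}/(kD)\big)$.

There are at most $s\,q^{O(1)}$ cases to consider. Thus (a) and (b) hold except with probability $O(s\,q^{-a})$. Assume they hold.

We show, by induction along the run, that $Q(\bar X)$ is derived on $\mathcal B$ whenever a tuple $\bar X$ from $\mathcal B$ matches a member of $\mathcal F_Q$. For a pattern added by (i), use (a) to give each non-head variable a value meeting its demands. The tests then hold, and the body atoms are derived by induction. For a core added by (ii), condition (b) shows that $\bar X$ also matches a petal, and hence an earlier member. In particular,

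$$\emptyset\in\mathcal F_Q\ \Longrightarrow\ Q\in N_\Delta(\mathcal B)\qquad\text{for nullary }Q. \tag{4}$$

The lemma follows from (3) and (4). ⊠

**Proof of Proposition 1.** Put $K=3\gamma+3$, $a=2\gamma+2k+2$ and $c_0=a^2$. For $i=1,\dots,K$, put

$$\epsilon_i=\epsilon(c_{i-1}),\qquad c_i=a/\epsilon_i.$$

The $c_i$ are increasing integers and the $\epsilon_i$ decrease. None of them depends on $m$. Choose $m$ with $\epsilon_K\binom m2\ge m+2$.

Let $w$ be a uniformly random clique. Any $a^2$ edges touch at least $a$ vertices, so $w$ is $(c_0,a)$-thin. Each graph of an $\epsilon_i$-batch is $(c_i,a)$-thin. A thin graph remains thin when $c$ increases.

Let $\beta=\lceil q^{1/3}\rceil$. Write each $t<\beta^K$ in base $\beta$, with digits $t_1,\dots,t_K$ and $t_1$ least significant. Let $\mathcal X^{(t)}$ consist of $t_i$ many $\epsilon_i$-batches for each $i$, all independent of each other and of $w$. This family has $O(q^{5/6})$ members, and so fewer than $q$.

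Our distribution chooses $t$ uniformly from $\{1,\dots,\beta^K-2\}$ and returns $(\mathcal X^{(t)},w)$.

Each member of $\mathcal X^{(t)}$ contains a clique with probability at most $(2q)^m q^{-\epsilon_K\binom m2}=O(q^{-2})$. This proves the first assertion.

For the second, fix $\Delta$ and put

$$f(t)=\mathbb E\,|N_\Delta(\mathcal X^{(t)})|,\qquad f^+(t)=\mathbb E\,|N_\Delta(\mathcal X^{(t)}\cup\{w\})|.$$

Suppose that passing from $t$ to $t+1$ increases digit $i$ and resets the lower digits. Let $\mathcal Z$ consist of the batches of $\mathcal X^{(t)}$ with index at least $i$. Let $\mathcal L$ consist of the other batches together with $w$.

The graphs of $\mathcal L$ are $(c_{i-1},a)$-thin and independent of $\mathcal Z$. If $\mathcal B$ is a fresh $\epsilon_i$-batch, then $\mathcal Z\cup\mathcal B$ is distributed as $\mathcal X^{(t+1)}$. Condition on $\mathcal Z$ and apply Lemma 2. Since $|N_\Delta|\le q^\gamma$, we obtain

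$$f^+(t)\le f(t+1)+q^\gamma\cdot O(q^{\gamma+2k+1-a})=f(t+1)+O(1/q).$$

By monotonicity, the probability that adding $w$ changes $N_\Delta$ is at most the average of $f^+(t)-f(t)$. Telescoping bounds this average by

$$\frac{q^\gamma}{\beta^K-2}+O(1/q)=O(1/q),$$

because $\beta^K\ge q^{\gamma+1}$. ⊠

**Proof of Lemma 1.** The statement about or-nodes is immediate from their facts.

In a gate, $u_0$ is always on. For $\tau\ge0$, we have $c_{s,x}\in P_\tau$ iff $x\equiv\tau-s\pmod{\ell_s}$. Put $P_\tau=\emptyset$ for $\tau<0$. Then, for every integer $t$ and $1\le s\le h$,

$$u_s\in P_{t+s+2}\iff u_{s-1}\in P_{t+s+1}\ \text{ and }\ o_{s,\,t\bmod\ell_s}\in P_{t+s}.$$

If $u_h$ is live, these equivalences give the required $t$. Conversely, given such a $t$, add a large multiple of $\ell_1\cdots\ell_h$ to it. The selected inputs are then already permanently on, and the equivalences show that $u_h$ is live. ⊠

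A *symmetry* of a tree built with our operations permutes copies of the same kind below each or-node, and permutes $Y$. It fixes the constants of $\Gamma$. Symmetries are automorphisms of the database. They therefore preserve each $\Gamma^j(T)$ and each stage of its bottom-up computation.

The *address* of a constant records the path to it: a kind and a copy number at each or-node, an input index at each gate, and possibly a private name at the end. Members of $Y$ are treated as copies of one extra kind, and each constant of $\Gamma$ has an address of its own. Erasing the copy numbers from an address gives its *profile*.

**Lemma 3.** Let $T$ be a tree of depth $O(d)$ built with our operations, and let $\nu$ be its number of profiles.

1. The tuples of at most $k$ constants fall into $O(\nu^k)$ orbits under symmetries.
2. Let $T'$ keep the first $k$ copies of each kind at each or-node, and at least $k$ members of $Y$. Then $\Gamma(T')$ is the restriction of $\Gamma(T)$ to the constants of $T'$.

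*Proof.* The orbit of a tuple is determined by the profiles of its entries and the lengths of the pairwise common prefixes of their addresses. This gives assertion 1.

For assertion 2, note that any $k$ constants can be moved into $T'$ by a symmetry that fixes those among them already in $T'$. To find it, work down from the root. At each or-node at most $k$ children are involved, so there are enough copies available. The same holds in $Y$.

Now use induction on strata, assuming agreement on the earlier ones. Every derivation over $T'$ is then a derivation over $T$. Conversely, let an atom $\alpha$ over $T'$ be derived over $T$. Move the last rule instance into $T'$ by a symmetry fixing $\alpha$. Its body atoms from the current stratum now lie over $T'$ and are derived at earlier stages. By induction on stages they are derived over $T'$, and so is $\alpha$. ⊠

**Proof of Proposition 2.** Put $\gamma=3dk+1$. Take $m$ from Proposition 1, and take $q$ sufficiently large. We use induction on $j$.

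For $j=0$, the assertions follow from Lemma 1 and from the fact that the database of a subtree is a restriction. Assume them for some $j<d$.

*Step 1: the next stratum as a monotone operator.* Consider the instances over $U_j$ of rules in $\Gamma_{j+1}$. Let $\Lambda$ contain those whose literals on equality, $P$, $R$ and earlier strata hold in $\Gamma^j(U_j)$. Call their remaining body atoms *premises*. The constants of an instance include the values of all its variables.

For any set $S\subseteq U_j$, let $M(S)$ be the least set of atoms closed under the members of $\Lambda$ whose constants all lie in $S$. The operator $M$ is monotone and commutes with the symmetries of $U_j$. Each atom of $M(S)$ belongs to $M(F)$ for some finite $F\subseteq S$. By the induction hypothesis,

$$\Gamma^{j+1}(S)=\Gamma^j(S)\cup M(S)\qquad\text{for every $j$-pruning }S. \tag{5}$$

Call the lowest layer of blocks in $U_j$ *active*. A *$p$-gate* is an active clique gate below position $p$ of an active and-gate. To *label* such a gate with a graph $X$ means to shrink its slots $e\notin X$, which turns it into $C(X)$.

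Partition the and-gates below the root of each active block into $k+2$ infinite classes, one for each of $A_0,\dots,A_k,A_*$. Once the pairs $(\mathcal X_p,w_p)$ are chosen, label the clique gates as these kinds prescribe. Do this so that the labels at position $p$ depend only on the $p$-th pair and on the kind of the and-gate.

This identifies $U_{j+1}$ with a $j$-pruning of $U_j$. Every $(j+1)$-pruning is then also a $j$-pruning.

*Step 2: translation into a test program.* Fix $p$ and the pairs at all other positions. Let $W$ be obtained from $U_j$ by labelling only at those other positions. It is a $j$-pruning. It is also a tree built with our operations, in which sibling $p$-gates are all of one kind. Since $W$ is $j$-faithful, its symmetries preserve the set of members of $\Lambda$ that lie over $W$.

The *gates* of an atom or instance are the $p$-gates whose subtrees contain one of its constants. There are at most $k$ of them. Consider pairs $(\alpha,\bar u)$, where $\alpha$ is an atom of stratum $j+1$ over $W$ and $\bar u$ lists its gates without repetition. The predicates of our test program $\Delta_p$ are the orbits $[\alpha,\bar u]$ of these pairs under the symmetries of $W$. The arity of $[\alpha,\bar u]$ is the length of $\bar u$.

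Each of the $d$ levels of $W$ contributes a factor $O(q|V|)=O(q^3)$ to the number of profiles. By Lemma 3, there are $O(q^{3dk})\le q^\gamma$ predicates.

Take an instance $\rho\in\Lambda$ over $W$, with head $\alpha_0$ and premises $\alpha_1,\dots,\alpha_b$. Introduce a variable $x_u$ for each gate $u$ of $\rho$. For each choice of lists $\bar u_i$ of the gates of $\alpha_i$, include the rule

$$[\alpha_0,\bar u_0](x_{\bar u_0})\leftarrow[\alpha_1,\bar u_1](x_{\bar u_1}),\ \dots,\ [\alpha_b,\bar u_b](x_{\bar u_b}),\ \text{tests}.$$

The rule has the test $e\in x_u$ whenever a constant of $\rho$ lies in the part $G_1^j\setminus G_0^j$ of slot $e$ of $u$. Symmetric instances give the same rules up to renaming of variables. Up to such renaming there are finitely many rules, and they form a test program of width $k$.

Let $\lambda$ label all $p$-gates with members of a family $\mathcal Y$, and let $W^\lambda$ be the resulting subtree. An instance $\rho$ lies over $W^\lambda$ exactly when its tests hold under $x_u=\lambda(u)$. Induction on derivations therefore gives

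$$\alpha\in M(W^\lambda)\ \Longrightarrow\ \Delta_p\text{ derives }[\alpha,\bar u](\lambda(\bar u))\text{ on }\mathcal Y. \tag{6}$$

Call $\lambda$ *rich* if every member of $\mathcal Y$ labels infinitely many children of each parent of $p$-gates. We claim that the converse of (6) holds for rich $\lambda$.

Use induction on the derivation in $\Delta_p$, simultaneously for all pairs $(\alpha,\bar u)$. The last rule comes from some instance $\rho$. After applying a symmetry of $W$, we may assume that its head and list are $(\alpha,\bar u)$. The derivation assigns a graph $X_u$ to each gate $u$ of $\rho$, with $X_u=\lambda(u)$ for $u$ in $\bar u$.

Exchange each other gate $u$ of $\rho$ with a fresh sibling that $\lambda$ labels with $X_u$. These exchanges are symmetries of $W$ and fix $\alpha$. Because the tests hold, the new instance lies over $W^\lambda$. Its premises belong to $M(W^\lambda)$ by induction, and so does $\alpha$. This proves the claim.

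*Step 3: choosing the pairs.* Draw the $k+1$ pairs independently from the distribution of Proposition 1. The program $\Delta_p$ does not depend on the $p$-th pair. Conditioning on the other pairs and taking a union bound over $p$, we find a choice in which no member of any $\mathcal X_p$ contains a clique and

$$N_{\Delta_p}(\mathcal X_p\cup\{w_p\})=N_{\Delta_p}(\mathcal X_p)\qquad\text{for all }p. \tag{7}$$

Fix this choice. By Lemma 1, each $O_p^+$ is live and no $O_p^-$ is. Hence $A_*$ is live and no $A_p$ is. The roots of $G_1^{j+1}$ and $G_0^{j+1}$ therefore behave as required.

*Step 4: faithfulness.* Let $S$ be a $(j+1)$-pruning. Both $S$ and $U_{j+1}$ are $j$-faithful in $U_j$. By (5) and monotonicity, it remains to show that every $\alpha\in M(U_{j+1})$ with constants in $S$ belongs to $M(S)$.

The atom $\alpha$ has at most $k$ constants. Choose a position $p$ such that none of them lies in the subtree of a $p$-gate, and take $W$ as in Step 2. The predicate of $\Delta_p$ corresponding to $\alpha$ is nullary.

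We have $U_{j+1}=W^\lambda$ for a labelling $\lambda$ by members of $\mathcal X_p\cup\{w_p\}$. By (6) and (7), the nullary predicate is derived on $\mathcal X_p$. Let $\mu$ be a rich labelling by $\mathcal X_p$. The converse of (6) gives $\alpha\in M(W^\mu)$. Thus $\alpha\in M(F)$ for some finite $F\subseteq W^\mu$.

We construct a symmetry $g$ of $U_j$ that fixes $\alpha$ and maps $F$ into $S$. It fixes $Y$ and leaves addresses within slots unchanged. It also fixes every node whose subtree contains a constant of $\alpha$; these nodes lie in $S$.

Working downwards, send each other upper gate whose subtree meets $F$ to a fresh child of the image of its parent, chosen as follows.

- Above the active layer, take any child that survives in $S$.
- For an active and-gate, take a child of kind $A_p$. Both $G_0^{j+1}$ and $G_1^{j+1}$ have infinitely many.
- For an active clique gate labelled $X$ in $W^\mu$, take a child labelled $X$ in $U_{j+1}$.

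The last case also offers infinitely many choices. At position $p$ we have $X\in\mathcal X_p$, and these labels occur under every kind of and-gate. At another position there are two possibilities. If the and-gate above is fixed, its labels there are the same in $W^\mu$ and $U_{j+1}$. Otherwise its image has kind $A_p$, which has all the labels of that position.

These finitely many choices extend to permutations of the children, since all children of an upper or-node of $U_j$ are of one kind. The resulting symmetry $g$ preserves the labels of the clique gates whose subtrees meet $F$, so $g(F)\subseteq S$. Therefore

$$\alpha=g(\alpha)\in M(g(F))\subseteq M(S).$$

This completes the induction. ⊠

**Proof of Theorem 1.** By Proposition 2, $G_0^d$ is $d$-faithful in $U_d=G_1^d$. In both trees, keep the first $k$ copies of each kind at each or-node. Let $n_1$ be the number of constants belonging to the remaining nodes of $G_0^d$, and put $n_0=n_1+k$.

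Given $n\ge n_0$, cut $Y$ down to the same $n-n_1$ elements in both databases. This gives finite databases $E_0\subseteq E_1$, where $E_0$ has $n$ constants.

By Lemma 3, $\Gamma(E_b)$ is the restriction of $\Gamma(G_b^d)$ for $b=0,1$. Both are therefore restrictions of $\Gamma(G_1^d)$, which proves assertion 1. Assertion 2 holds by construction.

Every kind is still represented at each remaining or-node. By Lemma 1, the root is never on in $E_0$ and is eventually always on in $E_1$. No member of $Y$ is initially on, and the root is the only constant outside $Y$ that feeds into $Y$. Together with the facts $R(o,o,z)$ for $z\in Y$, this proves assertion 3. ⊠
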